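# REVERSIBILITY AND NORMAL FORM OF THE DAMPED NEWTON ALGORITHM IN EUCLIDEAN JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the damped Newton algorithm for $\operatorname{tr}(x)-\log\det(x)$ on an affine slice of a symmetric cone can be run backwards. We consider step-sizes $1/q(\lambda)$, where $\lambda$ is the Newton decrement and $q$ is smooth with $q(0)=1$ and $1\le q'<2q/\lambda$. In any Euclidean Jordan algebra of dimension at least two, the Newton map is a homeomorphism of every slice if and only if $q(\lambda)\ge 1+\sqrt2\,\lambda$. If in addition $q'(0)>\sqrt2$, the map is globally conjugate to its homogeneous part of degree two, acting on the basin of the origin. The condition $q'(0)>\sqrt2$ alone gives a local conjugacy and an asymptotic formula for every orbit.

**1. Introduction.** A robot hand holds an object only while each contact force stays in its friction cone. Buss, Hashimoto and Moore [6] turned the choice of these forces into a convex problem on positive definite matrices, which was solved by a damped Newton algorithm in [10]. Helmke, Ricardo and Yoshizawa [11] extended that algorithm to the function

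$$\Phi(x)=\operatorname{tr}(x)-\log\det(x) \qquad (*)$$

on an affine slice $\mathcal C$ of an arbitrary symmetric cone. With $\Delta$ the Newton direction and $\lambda$ the Newton decrement, they iterate the map

$$\mathcal F(x)=x+\frac{\Delta(x)}{q(\lambda(x))} \tag{1}$$

for the choice $q=q_0$, where

$$q_0(\lambda)=\tfrac12\left(1+2\lambda+\sqrt{1+4\lambda}\right).$$

They prove quadratic convergence to the minimum $x^*$ and view (1) as a discretization of the Newton flow $\dot x=\Delta(x)$.

The flow has two properties about which convergence theory says nothing. Distinct points never merge. Moreover, a change of coordinates solves it, since the gradient $p$ of $\Phi$ on $\mathcal C$ obeys $\dot p=-p$; compare [3]. Does the algorithm share these properties? There is reason for doubt. The derivative of $\mathcal F$ vanishes at $x^*$, and on the positive quadrant the algorithm of [11] sends both $(4,\frac{13}4)$ and $(\frac{13}4,4)$ to $(\frac{52}{25},\frac{52}{25})$.

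We answer the question for smooth $q$ with $q(0)=1$ and $1\le q'<2q/\lambda$. Within this class, and in every algebra other than $\mathbb R$, there is a longest step-size that is reversible on all slices, namely

$$\frac1{1+\sqrt2\,\lambda}.$$

It does not depend on the rank, and hence not on the number of fingers. The algorithm of [11] is injective on $\{\lambda<2+\sqrt2\}$, and this bound is sharp. The number $\sqrt2$ comes from the Jordan structure: for self-concordant functions and $q=1+\kappa\lambda$, the threshold for $\kappa$ is $2$.

If $\kappa:=q'(0)>\sqrt2$, we construct a coordinate near $x^*$ in which the algorithm is exactly

$$y\mapsto \kappa\|y\|\,y+y*y,$$

where $*$ is the Jordan product compressed to the scaled tangent space at $x^*$. When the step-size is also reversible, the coordinate is global. For $\kappa<\sqrt2$ a differentiable coordinate of this kind need not exist. As an application, every nonconstant orbit of the algorithm of [11] arrives along a definite direction, and the ratio $\lambda(x_{k+1})/\lambda(x_k)^2$ has a limit.

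Damping by the decrement goes back to Nesterov and Nemirovskii [19], who use $q=1+\lambda$. Later work determines worst-case optimal step-sizes [12], [14], global complexity bounds [7], and bounds on asymptotic error constants of Newton-type iterations [5]. We know of no earlier result on injectivity or normal forms for (1). Gradient descent with a short step is a diffeomorphism [17]. That map differs from the identity by a strict contraction, which is impossible under quadratic convergence.

Our coordinate is built by Böttcher's limit from one complex variable [18]. Böttcher's theorem fails in general in several complex variables [13]; see [4] for conditions under which it survives, and [9] for a planar non-holomorphic version. The angular part of our normal form is the shifted tensor power method of Kolda and Mayo [16]. The argument for its convergence in Section 6 is taken from [16], [1] and [15].

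Section 2 proves an inequality in Jordan algebras. In Section 3 we factor the derivative of the Newton map. The reversible step-sizes are determined in Section 4, the normal form is constructed in Section 5, and Section 6 draws the consequences.

**2. Preliminaries.** Our reference for Jordan algebras is [8]. Let $V$ be a Euclidean Jordan algebra of rank $r$, with unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, quadratic representation $P$ and open symmetric cone $\Omega$. The trilinear form $\langle x\circ y,z\rangle$ is symmetric. Each $w\in V$ can be written as $\sum_{i=1}^r w_ic_i$, with real eigenvalues $w_i$ and orthogonal primitive idempotents $c_i$ of norm one. The ordered eigenvalues are Lipschitz functions of $w$ [2]. For $a\in\Omega$, the map $P(a)$ is an automorphism of $\Omega$ and

$$\det(P(a)w)=\det(a)^2\det(w). \tag{2}$$

If $\dim V\ge2$, then $r\ge2$.

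The constant $\sqrt2$ enters through the following lemma.

**Lemma 1.** *Let $v,w\in V$ be unit vectors and $\gamma=\langle v,w\rangle$. Then*

$$2\,|\langle v,w^2\rangle|\le\sqrt{2+2\gamma^2}.$$

*If $\gamma=0$ and $2\langle v,w^2\rangle=-\sqrt2$, there are orthogonal primitive idempotents $c_1,c_2$ with*

$$w=\frac{c_1-c_2}{\sqrt2},\qquad v=-\frac{c_1+c_2}{\sqrt2}.$$

*Proof.* Put $p_j=\sum_i w_i^j$, so that $p_2=1$. Expanding the products gives

$$p_2^3+p_3^2-2p_2p_4=\sum_{i<j}w_i^2w_j^2(w_i+w_j)^2+6\sum_{i<j<l}w_i^2w_j^2w_l^2\ \ge 0. \tag{3}$$

Hence $\|w^2-p_3w\|^2=p_4-p_3^2\le(1-p_3^2)/2$. Since

$$\langle v,w^2\rangle=\gamma p_3+\langle v-\gamma w,\,w^2-p_3w\rangle,$$

two applications of the Cauchy–Schwarz inequality yield

$$|\langle v,w^2\rangle|\le|\gamma|\,|p_3|+\sqrt{\frac{1-\gamma^2}2}\,\sqrt{1-p_3^2}\le\sqrt{\frac{1+\gamma^2}2}.$$

Equality with $\gamma=0$ forces $p_3=0$ and equality in (3). Then $w$ has exactly two nonzero eigenvalues, and they are opposite. Thus $w^2=(c_1+c_2)/2$ has norm $1/\sqrt2$, and $v=-\sqrt2\,w^2$. □

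**3. The Newton Map and its Derivative.** A *slice* is a nonempty set $\mathcal C=\Omega\cap(a+\mathcal T)$, where $a\in V$ and $\mathcal T\ne\{0\}$ is a linear subspace of $V$. On a slice, $\Phi$ is strictly convex with compact sublevel sets [11, Proposition 1], so it has a unique minimum $x^*$.

Given $x\in\mathcal C$, write $\hat\xi=P(x^{-1/2})\xi$. By (2) and the series for $\log\det(e+\hat\xi)$,

$$g(\xi,\eta):=D^2\Phi(x)(\xi,\eta)=\langle\hat\xi,\hat\eta\rangle,\qquad D^3\Phi(x)(\xi,\eta,\zeta)=-2\langle\hat\xi\circ\hat\eta,\hat\zeta\rangle .$$

The Newton direction $\Delta=\Delta(x)\in\mathcal T$ and the decrement $\lambda=\lambda(x)\ge0$ are defined by

$$g(\Delta,\eta)=-D\Phi(x)\eta\quad(\eta\in\mathcal T),\qquad \lambda^2=g(\Delta,\Delta). \tag{4}$$

**Definition 1.** *A step rule is a smooth function $q:[0,\infty)\to\mathbb R$ with*

$$q(0)=1,\qquad q'(\lambda)\ge1,\qquad \lambda q'(\lambda)<2q(\lambda).$$

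*Its Newton map is the map (1).*

The functions $1+\kappa\lambda$ with $\kappa\ge1$ are step rules. So is $q_0$, because $q_0'=1+(1+4\lambda)^{-1/2}$. Note that $q_0'(0)=2$.

The next lemma is standard [19].

**Lemma 2.** *The Newton map of a step rule is a continuous map $\mathcal C\to\mathcal C$, smooth away from $x^*$, and all its orbits converge to $x^*$. If $q'(0)>1$, then $\mathcal F^{-1}(x^*)=\{x^*\}$.*

*Proof.* We have $q\ge1+\lambda$, and the eigenvalues of $\hat\Delta$ lie in $[-\lambda,\lambda]$. Thus the step is feasible. For $x\neq x^*$, the function $\phi(\alpha)=\Phi(x+\alpha\Delta)$ satisfies $\phi'(0)=-\lambda^2$ and $\phi''(\alpha)\le\lambda^2/(1-\alpha\lambda)^2$. Therefore

$$\phi'(\alpha)\le-\lambda^2+\frac{\alpha\lambda^2}{1-\alpha\lambda}<0,\qquad 0\le\alpha<\frac1{1+\lambda}.$$

So $\Phi(\mathcal F(x))<\Phi(x)$, and convergence follows from continuity and compactness of the sublevel sets. If $q'(0)>1$, then $q>1+\lambda$ and $\phi'(1/q)<0$. Hence $\mathcal F(x)\ne x^*$. □

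Fix $x\ne x^*$ and let $n=\Delta/\lambda$. Define $g$-selfadjoint operators $\Pi$ and $M$ on $\mathcal T$ by

$$\Pi\xi=g(n,\xi)\,n,\qquad g(M\xi,\eta)=-\tfrac12D^3\Phi(x)(n,\xi,\eta)=\langle\hat n,\hat\xi\circ\hat\eta\rangle.$$

With $q$ and $q'$ evaluated at $\lambda$, set

$$\kappa_x=\frac{q-1}\lambda,\qquad \sigma=\frac{\lambda q'}{2q}\in(0,1),\qquad \beta=\frac{q'(q+1)}{2q-\lambda q'}.$$

The operator $D\mathcal F(x)$ is in general not selfadjoint. It becomes so once an invertible factor is removed.

**Lemma 3.** *For every $x\ne x^*$,*

$$D\mathcal F(x)=\frac\lambda q\,(I-\sigma\Pi)\,K,\qquad K:=\kappa_xI+\beta\Pi+2M. \tag{5}$$

*Proof.* Differentiating the first equation in (4) gives $D\Delta=2\lambda M-I$. Differentiating $\lambda^2=-D\Phi(x)\Delta$ then gives $D\lambda(\xi)=g(n,(\lambda M-I)\xi)$. Hence

$$\begin{aligned}D\mathcal F(x)&=I+\frac1q(2\lambda M-I)-\frac{\lambda q'}{q^2}\,\Pi(\lambda M-I)\\&=\frac\lambda q\left(\kappa_xI+\frac{2\sigma}\lambda\Pi+2(I-\sigma\Pi)M\right).\end{aligned}$$

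This equals (5), because $(1-\sigma)\beta-\sigma\kappa_x=2\sigma/\lambda$. □

**Lemma 4.** *If $\kappa_x>\sqrt2$, then $\det D\mathcal F(x)>0$. If $\kappa_x=\sqrt2$ and $D\mathcal F(x)\xi=0$ with $g(\xi,\xi)=1$, then*

$$\hat\xi=\frac{c_1-c_2}{\sqrt2},\qquad \hat n=-\frac{c_1+c_2}{\sqrt2}$$

*for orthogonal primitive idempotents $c_1,c_2$.*

*Proof.* Let $\kappa_x\ge\sqrt2$. From $q'\ge1$ we get

$$\beta\ge\frac{q+1}{2q-\lambda}=\frac{2+\kappa_x\lambda}{2+(2\kappa_x-1)\lambda}>\frac{\kappa_x}{2\kappa_x-1}.$$

For a $g$-unit vector $\xi$ and $\gamma=g(n,\xi)$, Lemma 1 gives

$$g(K\xi,\xi)=\kappa_x+\beta\gamma^2+2\langle\hat n,\hat\xi^2\rangle\ge\kappa_x+\beta\gamma^2-\sqrt{2+2\gamma^2}.$$

If $\kappa_x>3/2$, the right side is positive, since $\beta>1/2$ and $\sqrt{2+2\gamma^2}\le(3+\gamma^2)/2$.

If $\kappa_x\le3/2$, then $\beta>3/4>1/\sqrt2$, while $\sqrt{2+2\gamma^2}\le\sqrt2+\gamma^2/\sqrt2$. The right side is then nonnegative, and vanishes only for $\kappa_x=\sqrt2$ and $\gamma=0$.

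Both claims now follow from (5) and the equality case of Lemma 1. □

**4. Reversible Step-Size Selection.** We use Brouwer's degree for proper maps $\mathcal C\to\mathcal C$. It is invariant under proper homotopies, and a map of nonzero degree is onto. Over a regular value it equals the sum of the signs of the Jacobians.

**Theorem 1.** *Let $\dim V\ge2$, let $q$ be a step rule and let $0<\ell\le\infty$. The following are equivalent.*

*(i) $q(\lambda)\ge1+\sqrt2\,\lambda$ for $0\le\lambda<\ell$.*

*(ii) For every slice $\mathcal C$ in $V$, the Newton map is injective on $\{x\in\mathcal C\mid\lambda(x)<\ell\}$.*

*If (i) holds with $\ell=\infty$, then $\mathcal F$ is a homeomorphism of every slice onto itself. If moreover the inequality is strict for $\lambda>0$, then $\mathcal F$ is a diffeomorphism of $\mathcal C\setminus\{x^*\}$.*

*Proof. Step 1: strict inequality and $\ell=\infty$.* Consider the homotopy $x_\tau=x+\tau\Delta/q$, $0\le\tau\le1$. Since $\lambda/q<1/\sqrt2$, we have

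$$(1-1/\sqrt2)\,x\le x_\tau\le(1+1/\sqrt2)\,x$$

in the order of the cone. If $x_\tau$ stays in a compact subset of $\mathcal C$, then so does $x$. Thus the homotopy is proper, and $\mathcal F$ is proper of degree one. This much holds without strictness.

By Lemma 4, each $z\ne x^*$ is a regular value, and the Jacobian is positive at all its preimages. So $z$ has exactly one preimage. The same is true of $x^*$ by Lemma 2. A proper continuous bijection of $\mathcal C$ is a homeomorphism, and the inverse function theorem applies away from $x^*$.

*Step 2: weak inequality and $\ell=\infty$.* We must show that the compact nonempty fibre $X=\mathcal F^{-1}(z)$ of each $z\ne x^*$ is a point. By Step 1, the Newton maps $\mathcal F_j$ of the step rules $q+\lambda/j$ are homeomorphisms. They converge to $\mathcal F$ locally uniformly.

First, $X$ is connected. Otherwise there are a relatively compact open set $U\subset\mathcal C$ with $\partial U\cap X=\emptyset$ and points $x'\in X\cap U$, $x''\in X\setminus U$. Choose a ball $E\subset\mathcal C$ about $z$ whose closure misses $\mathcal F(\partial U)$. For large $j$, the connected set $\mathcal F_j^{-1}(E)$ contains $x'$ and $x''$ and misses $\partial U$. This is impossible.

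Suppose that $X$ has more than one point. Then none of its points is isolated, so $D\mathcal F$ is singular throughout $X$. By Lemma 4, at each $x\in X$ we have

$$\hat z=e-\frac{\lambda}{\sqrt2\,q}\,(c_1+c_2),$$

with idempotents depending on $x$. Put $\zeta=(1-\lambda/(\sqrt2q))^{-1}>1$. By (2), the roots of $s\mapsto\det(x-sz)$ are $\zeta,\zeta,1,\dots,1$. Thus the largest root is double for every $x\in X$.

Now fix $x\in X$ and choose $x_j\to x$ in $X\setminus\{x\}$ such that the directions of $x_j-x$ converge. The limit direction lies in the kernel of $D\mathcal F(x)$. Scaling at $x$ and using Lemma 4, we obtain

$$\hat x_j=e+\varepsilon_j(c_1-c_2)+o(\varepsilon_j),\qquad 0<\varepsilon_j\to0.$$

By (2), the roots of $\det(x_j-sz)$ are the eigenvalues of

$$P(\hat z^{-1/2})\hat x_j=e+(\zeta-1)(c_1+c_2)+\varepsilon_j\zeta(c_1-c_2)+o(\varepsilon_j).$$

The two largest are $\zeta(1\pm\varepsilon_j)+o(\varepsilon_j)$. They are distinct for large $j$, which contradicts $x_j\in X$.

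*Step 3: (i) implies (ii) for finite $\ell$.* Fix $0<\lambda_1<\ell$. Choose $b\ge\sqrt2$ with $q'(\lambda_1)<b<2q(\lambda_1)/\lambda_1$. Then choose $\lambda_2\in(\lambda_1,\ell)$ such that $q'\le b$ on $[\lambda_1,\lambda_2]$ and $b\lambda_2<2q(\lambda_1)$.

Let $\tilde q$ be a smooth function that equals $q$ on $[0,\lambda_1]$, satisfies $q'\le\tilde q'\le b$ on $[\lambda_1,\lambda_2]$, and has slope $b$ beyond $\lambda_2$. The function $2\tilde q-\lambda\tilde q'$ is positive on $[0,\lambda_2]$ and increases afterwards. So $\tilde q$ is a step rule, and $\tilde q\ge1+\sqrt2\lambda$ everywhere. Its Newton map is injective by Step 2 and agrees with $\mathcal F$ on $\{\lambda\le\lambda_1\}$. Letting $\lambda_1\to\ell$ gives (ii).

*Step 4: (ii) implies (i).* Take orthogonal primitive idempotents $c_1,c_2$ and the slice of points $e+h_1c_1+h_2c_2$. On it, $\lambda^2=h_1^2+h_2^2$ and the Newton map is

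$$h_i\mapsto\frac{h_i\,(q-1-h_i)}q,\qquad i=1,2. \tag{6}$$

Suppose (i) fails at $\lambda$. Then $\lambda\le q-1<\sqrt2\lambda$, so there are $h_1>h_2\ge0$ with $h_1^2+h_2^2=\lambda^2$ and $h_1+h_2=q-1$. Both $(h_1,h_2)$ and $(h_2,h_1)$ are mapped to $(h_1h_2/q,\,h_1h_2/q)$. □

The strictly concave function $q_0-1-\sqrt2\lambda$ vanishes at $0$ and at $2+\sqrt2$. This gives the following.

**Corollary 1.** *On every slice, the Newton map of [11] is injective on $\{\lambda<2+\sqrt2\}$. In no algebra of dimension at least two does this hold with a larger constant.*

**Remark 1.** Theorem 1 does not follow from self-concordance. Let $f$ be standard self-concordant with positive definite Hessian. Assume that it tends to infinity at the boundary of its domain and has a minimum. Let $q=1+\kappa\lambda$.

Lemmas 2 and 3 remain valid, with $K=\kappa(I+\Pi)+2M$ and $\|M\|\le1$ [19]. For $\kappa>2$, the operator $K$ is positive definite. Also $x$ lies in the Dikin ellipsoid of radius $1/(\kappa-1)<1$ about $x_\tau$, which gives properness. So Step 1 shows that $\mathcal F$ is a homeomorphism.

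For $1\le\kappa<2$, choose $\kappa/2<b<1$ and a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. On $\mathbb R^2$ put

$$f(y)=\tfrac12\|y\|^2+\tfrac b3\,\chi(\varepsilon\log\|y\|)\,(y_1^3-3y_1y_2^2).$$

As $\varepsilon\downarrow0$, we have $D^2f\to I$ uniformly and $\|D^3f\|\le2b+O(\varepsilon)$. Thus $f$ is standard self-concordant for small $\varepsilon$. The second component of its Newton map is $y_2(\kappa\|y\|-2by_1)+O(\|y\|^3)$, which vanishes somewhere on every small open upper half circle. Such a point and its mirror image $(y_1,-y_2)$ have the same successor.

**5. The Normal Form Theorem.** Let $W=P((x^*)^{-1/2})\mathcal T$, let $\Sigma$ be its unit sphere, and let $\pi:V\to W$ be the orthogonal projection. We use the affine coordinate

$$y=P((x^*)^{-1/2})(x^*-x)\in W,$$

and keep the letter $\mathcal F$ for the Newton map in this coordinate.

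**Definition 2.** *The compressed algebra of the slice is the Euclidean space $W$ with the commutative product $y*z=\pi(y\circ z)$. For a step rule with $\kappa=q'(0)$, put*

$$Q(y)=\kappa\|y\|\,y+y*y.$$

**Lemma 5.** *There are $\rho_0>0$ and a smooth map $R$ on $[0,\rho_0]\times\Sigma$ such that*

$$\mathcal F(\rho u)=\rho^2\big(Q(u)+\rho R(\rho,u)\big).$$

*Proof.* Since $x^*$ is critical, $\Phi=\Phi(x^*)+\sum_{j\ge2}\operatorname{tr}(y^j)/j$ near $y=0$. Hence the Newton direction is $-y+y*y+O(\|y\|^3)$, and $\lambda^2=\|y\|^2+O(\|y\|^3)$. Both are smooth in $y$. It follows that $\lambda(\rho u)=\rho+O(\rho^2)$ is smooth in $(\rho,u)$ for small $\rho\ge0$. Insert $1/q=1-\kappa\lambda+O(\lambda^2)$ into (1) and apply Taylor's formula in $\rho$. □

**Lemma 6.** *Let $\kappa>\sqrt2$.*

*(i) $Q$ is the gradient of the strictly convex function $\Psi(y)=\frac13(\kappa\|y\|^3+\operatorname{tr}(y^3))$. It is a homeomorphism of $W$ and a diffeomorphism of $W\setminus\{0\}$. Hence $S(u)=Q(u)/\|Q(u)\|$ is a diffeomorphism of $\Sigma$.*

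*(ii) The limit $N(y)=\lim_k\|Q^k(y)\|^{2^{-k}}$ is continuous and positively homogeneous of degree one, with*

$$N\circ Q=N^2,\qquad(\kappa-1)\|y\|\le N(y)\le(\kappa+1)\|y\|.$$

*Thus the basin of $0$ under $Q$ is the bounded star-shaped domain $\mathcal A=\{N<1\}$.*

*Proof.* For $u,\xi\in\Sigma$ and $\gamma=\langle u,\xi\rangle$, Lemma 1 gives

$$\langle DQ(u)\xi,\xi\rangle=\kappa(1+\gamma^2)+2\langle u,\xi^2\rangle\ge\kappa-\sqrt2. \tag{7}$$

So $\Psi$ is strictly convex. Since $\Psi(y)\ge(\kappa-1)\|y\|^3/3$, its gradient is bijective. From $\|u*u\|\le1$ we get $\kappa-1\le\|Q(u)\|\le\kappa+1$. Part (i) follows by homogeneity and the inverse function theorem. Part (ii) follows from the uniformly convergent series

$$\log N(\rho u)=\log\rho+\sum_{k\ge0}2^{-k-1}\log\|Q(S^k(u))\|.\qquad\square$$

We can now state the second main result.

**Theorem 2.** *Let $\mathcal C$ be a slice and $q$ a step rule with $q'(0)>\sqrt2$. There is a unique map $B:\mathcal C\to W$ with*

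$$B\circ\mathcal F=Q\circ B,\qquad B=y+O(\|y\|^2)\ \text{ near }x^*.$$

*It takes values in $\mathcal A$, vanishes only at $x^*$ and is smooth away from $x^*$. Near $x^*$ it is a $C^1$ diffeomorphism with Lipschitz continuous derivative.*

*If also $q(\lambda)\ge1+\sqrt2\,\lambda$ for all $\lambda$, then $B$ is a homeomorphism of $\mathcal C$ onto $\mathcal A$, so that*

$$\mathcal F^k=B^{-1}\circ Q^k\circ B\qquad\text{for all }k\in\mathbb Z.$$

*If this inequality is strict for $\lambda>0$, then $B:\mathcal C\to\mathcal A$ is a $C^1$ diffeomorphism.*

*Proof.* We show that $B_k=Q^{-k}\circ\mathcal F^k$ converges near $y=0$. Write $y=\exp(-t)u$ with $(t,u)\in\mathbb R\times\Sigma$. Regard all maps as taking values in this cylinder, which lies in the vector space $\mathbb R\times W$. Extend them to $\frac12<\|u\|<2$ by first normalizing $u$. Differences and derivatives below refer to these coordinates. We have

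$$Q(t,u)=(2t-\log\|Q(u)\|,\,S(u)),\qquad Q^{-1}(t,u)=(t/2-\log\|Q^{-1}(u)\|,\,S^{-1}(u)).$$

Every derivative of positive order of these two maps is bounded. By Lemma 5, $\mathcal F-Q$ and each of its derivatives are $O(\exp(-t))$ as $t\to\infty$. Fix $t_0\ge1$ so large that for $t>t_0$ we have $\|\mathcal F-Q\|<\frac12$ and the first component of $\mathcal F$ is at least $3t/2$.

The higher order chain rule is linear in the derivatives of the outer map. Apply it inductively to $\mathcal F^{k+1}=\mathcal F^k\circ\mathcal F$ and $Q^{-k-1}=Q^{-k}\circ Q^{-1}$. For each $m$ this gives a constant $A_m$ such that the derivatives of orders $1,\dots,m$ of $Q^{-k}$, and of $\mathcal F^k$ on $\{t>t_0\}$, are bounded by $A_m^{k+1}$.

Now $B_{k+1}-B_k=E_k\circ\mathcal F^k$, where

$$E_k=Q^{-k-1}\circ\mathcal F-Q^{-k-1}\circ Q=\int_0^1DQ^{-k-1}\big(Q+\tau(\mathcal F-Q)\big)\,(\mathcal F-Q)\,d\tau .$$

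Each term of each derivative of $E_k$ contains $\mathcal F-Q$, or a derivative of it, as a factor. The first component of $\mathcal F^k(t,u)$ is at least $(3/2)^kt$. Hence there are constants $C_m$ with

$$\|D^j(B_{k+1}-B_k)(t,u)\|\le C_m^{k+1}\exp\!\big(-(3/2)^kt\big),\qquad 0\le j\le m,\quad t>t_0.$$

The sum over $k$ is $O(\exp(-t))$. So $B_k$ converges with all derivatives to a smooth map $B$, and $B-B_0$ is $O(\exp(-t))$ with all derivatives. Back in the coordinate $y$, this says

$$D^j(B-\mathrm{id})(y)=O(\|y\|^{2-j}),\qquad j\ge0.$$

With $B(0)=0$, the map $B$ has a Lipschitz derivative and $DB(0)=I$. It is therefore a $C^1$ diffeomorphism on a small ball $U$ with $\mathcal F(U)\subset U$. The functional equation follows from $B_k\circ\mathcal F=Q\circ B_{k+1}$.

By Lemma 2, the open sets $\mathcal F^{-k}(U)$ increase to $\mathcal C$. The formula $B=Q^{-k}\circ B\circ\mathcal F^k$ extends $B$ to them consistently. No other point is mapped to $x^*$, so the extension is smooth and nonzero away from $x^*$. Its values lie in $\mathcal A$, because $Q^k\circ B=B\circ\mathcal F^k\to0$.

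If $\tilde B$ is another solution, then $\tilde B=Q^{-k}\circ\tilde B\circ\mathcal F^k$. At a given point of the cylinder with $t>t_0$, this differs from $B_k$ by $O(A_1^{k}\exp(-(3/2)^kt))$. Hence $\tilde B=B$ near $x^*$, and then everywhere.

Finally, let $q\ge1+\sqrt2\lambda$. Then $\mathcal F$ is a homeomorphism by Steps 1 and 2 of the proof of Theorem 1, which do not use $\dim V\ge2$. So $B$ maps $\mathcal F^{-k}(U)$ homeomorphically onto $Q^{-k}(B(U))$, and the latter sets increase to $\mathcal A$. Under strict inequality, all three factors of $Q^{-k}\circ B\circ\mathcal F^k$ are nonsingular away from the fixed point. □

The constant $\sqrt2$ cannot be lowered, even for the local statement.

**Proposition 1.** *Let $q$ be a step rule with $\kappa=q'(0)<\sqrt2$. There is a two-dimensional slice of the positive orthant in $\mathbb R^6$ for which no local homeomorphism $h$, fixing $0$ and a $C^1$ diffeomorphism away from $0$, satisfies $h\circ\mathcal F=Q\circ h$ near $0$.*

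*Proof.* Write $1/q=1-\kappa\lambda+c\lambda^2+O(\lambda^3)$, and put $p_j=\sum_iw_i^j$ for $w\in\mathbb R^3$. On the unit vectors positively proportional to $(1,s,s^2)$, $0<s<1$, the sum $p_3$ takes every value in $(1/\sqrt3,1)$. This includes $\kappa/\sqrt2$, as $\kappa\ge1$. These vectors have distinct nonzero entries, so $(p_2,p_3,p_4)$ are local coordinates near them. We can thus choose $w$ with

$$p_2=1,\qquad p_3=\kappa/\sqrt2,\qquad 3p_4\ne p_3^2+c.$$

Take the slice through $e$ with $\mathcal T=\{(y_1w,y_2w)\mid y\in\mathbb R^2\}$. Then $x^*=e$ and

$$Q(y)=p_3\left(\sqrt2\,\|y\|\,y+(y_1^2,y_2^2)\right).$$

By the identity in (7) and Lemma 1, applied in the algebra $\mathbb R^2$, the nonzero critical points of $Q$ form the ray $y_1=y_2<0$.

Up to a constant, $\Phi=\psi(y_1)+\psi(y_2)$ with $\psi(s)=\sum_{j\ge2}p_js^j/j$. So $\mathcal F_i(y)=y_i-\nu(y_i)/q$, where

$$\nu(s)=\psi'(s)/\psi''(s)=s-p_3s^2+2(p_3^2-p_4)s^3+O(s^4).$$

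The map $\mathcal F$ commutes with reflection in the diagonal. At $y=(s,s)$ we have $\lambda=\sqrt2|s|+O(|s|^3)$. For $s<0$, the eigenvalue of $D\mathcal F$ on $(1,-1)$ is therefore

$$1-\nu'(s)/q=2(3p_4-p_3^2-c)\,s^2+O(|s|^3).$$

The eigenvalue on $(1,1)$, and both eigenvalues for $s>0$, are nonzero for small $s$. Indeed, those of $DQ$ are nonzero multiples of $|s|$, and $D\mathcal F=DQ+O(s^2)$. Thus, near $0$, the nonzero critical points of $\mathcal F$ form a symmetric set that misses the diagonal.

Suppose $h$ exists. Since $\|Q(y)\|\ge(\kappa-p_3)\|y\|^2$, neither $Q$ nor $\mathcal F$ vanishes at small $y\ne0$. By the chain rule, $h$ matches their critical points. Let $J$ be a short initial open segment of the critical ray. The connected set $h^{-1}(J)$ lies on one side of the diagonal and accumulates at $0$. Its mirror image consists of critical points too, so those close to $0$ also belong to $h^{-1}(J)$. This is a contradiction. □

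**6. Classification and Exact Convergence Rate.** Under the full hypotheses of Theorem 2, the second and third derivatives of $\Phi$ at the single point $x^*$ determine the dynamics on the whole slice.

**Corollary 2.** *Let $q$ be a step rule with $q'(0)>\sqrt2$ and $q(\lambda)>1+\sqrt2\,\lambda$ for $\lambda>0$, for example $q=1+2\lambda$.*

*(i) The Newton maps of two slices, possibly in different Jordan algebras, are conjugate by a $C^1$ diffeomorphism if and only if their compressed algebras are isometrically isomorphic.*

*(ii) On a bounded slice, $\mathcal F$ is topologically conjugate to the time-one map of the Newton flow.*

*Proof.* (i) Mark the objects of the second slice by a tilde. An isometric isomorphism $A$ satisfies $A\circ Q=\tilde Q\circ A$, so $\tilde B^{-1}\circ A\circ B$ is a conjugacy.

Conversely, a conjugacy $h$ matches the fixed points. Put $A=Dh(0)$. Divide $h(\mathcal F(\rho y))=\tilde{\mathcal F}(h(\rho y))$ by $\rho^2$ and let $\rho\downarrow0$. This gives $AQ(y)=\tilde Q(Ay)$. The odd part of this identity says $\|Ay\|=\|y\|$. The even part says that $A$ preserves squares, and hence products.

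(ii) Use the coordinates $s=\log_2(-\log N(y))$ and $u=y/\|y\|$ on $\mathcal A\setminus\{0\}$. In them $Q(s,u)=(s+1,S(u))$. The proof of Lemma 6(i) applies to $\kappa\|y\|y+\tau\,y*y$ for $0\le\tau\le1$. It yields an isotopy $S_\tau$ of $\Sigma$ from the identity to $S$.

The homeomorphisms $H_s=S^{\lfloor s\rfloor}\circ S_{s-\lfloor s\rfloor}$ depend continuously on $s$ and satisfy $H_{s+1}=S\circ H_s$. Therefore $\exp(-s)u\mapsto(s,H_s(u))$, together with $0\mapsto0$, is a homeomorphism $W\to\mathcal A$. It conjugates $y\mapsto\exp(-1)y$ to $Q$.

On a bounded slice, $\Phi-\langle p,\cdot\rangle$ has a unique minimum for every $p\in\mathcal T$. So the gradient of $\Phi$ is a diffeomorphism $\mathcal C\to\mathcal T$. It conjugates the time-one map of the flow to $p\mapsto\exp(-1)p$. □

The last result turns the quadratic convergence estimate of [11] into an asymptotic equality.

**Corollary 3.** *Let $q$ be a step rule with $\kappa=q'(0)>\sqrt2$. Let $x_0\in\mathcal C\setminus\{x^*\}$, $x_k=\mathcal F^k(x_0)$ and $\theta=N(B(x_0))\in(0,1)$. There are $u\in\Sigma$ and $\mu\in[-1,1]$ with $u*u=\mu u$ such that*

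$$x_k=x^*-\frac{\theta^{2^k}}{\kappa+\mu}\,P\big((x^*)^{1/2}\big)\big(u+o(1)\big),\qquad \lim_{k\to\infty}\frac{\lambda(x_{k+1})}{\lambda(x_k)^2}=\kappa+\mu .$$

*For the algorithm of [11] this holds with $\kappa=2$.*

*Proof.* Write $B(x_k)=\rho_ku_k$ with $\rho_k>0$ and $u_k\in\Sigma$, so that $u_{k+1}=S(u_k)$. Let $d_k=\|u_{k+1}-u_k\|$, and let $G_k$ be the norm of the gradient of $\Psi|_\Sigma$ at $u_k$. Since $Q(u_k)=\|Q(u_k)\|u_{k+1}$, we have $G_k\le\|Q(u_k)\|d_k$. By convexity,

$$\Psi(u_{k+1})-\Psi(u_k)\ge\langle Q(u_k),u_{k+1}-u_k\rangle=\tfrac12\|Q(u_k)\|\,d_k^2\ge\tfrac12G_kd_k.$$

Put $r_k=\lim_j\Psi(u_j)-\Psi(u_k)$. If some $r_k$ vanishes, the sequence $u_k$ is eventually constant. Otherwise, the Łojasiewicz inequality for the analytic function $\Psi|_\Sigma$ (see [1]) and compactness give $C>0$ and $\vartheta\in(0,1)$ with $r_k^\vartheta\le CG_k$ for large $k$. Then

$$r_k^{1-\vartheta}-r_{k+1}^{1-\vartheta}\ge(1-\vartheta)\,\frac{r_k-r_{k+1}}{r_k^\vartheta}\ge\frac{1-\vartheta}{2C}\,d_k.$$

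Hence $\sum d_k<\infty$, and $u_k$ converges to a fixed point $u$ of $S$. Thus $u*u=\mu u$ with $|\mu|\le1$, and $Q(u)=(\kappa+\mu)u$.

From $N\circ Q=N^2$ we get $N(u)=\kappa+\mu$ and $\rho_kN(u_k)=\theta^{2^k}$. The claims follow, since $B=y+O(\|y\|^2)$ and $\lambda=\|y\|+O(\|y\|^2)$. □

Some condition on $\kappa$ is needed for a limiting direction to exist, although we do not claim that $\sqrt2$ is sharp for this weaker property. Take the classical rule $q=1+\lambda$ in (6), and write $h=\lambda(\cos\varphi,\sin\varphi)$ with $0<\varphi<\pi/2$. The next angle $\varphi_+$ lies in the same interval and satisfies

$$\tan\varphi\,\tan\varphi_+=\frac{1+\cos\varphi}{1+\sin\varphi}.$$

For $\varphi\ne\pi/4$, the direction therefore crosses the diagonal at every step and lands farther from it, so it has no limit.
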